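# Tracking Significant Shifts One Context at a Time in Nonparametric Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual bandits on $[0,1]^d$ whose $\beta$-Hölder mean rewards change over $T$ rounds. Suk and Kpotufe (2023) argue that the problem at one context should be unaffected by changes at other contexts. Their guarantee, however, concerns total regret and charges each shift to the whole space. We ask whether the principle can hold literally: can the regret at every context $x$ be governed by the number $S(x)$ of significant phases at $x$ alone?

We determine all such guarantees, up to logarithmic factors. If contexts without shifts may pay $\rho\ge T^{-\beta/(3\beta+d-1)}$ per round, the optimal per-round guarantee at $x$ is

$$
\max\Big\{\rho,\ \min\Big\{\Big(\frac{S(x)}{T}\Big)^{\frac1{2+d}},\ \Big(\frac{S(x)}{\rho T}\Big)^{\frac{\beta}{2\beta+d-1}}\Big\}\Big\}.
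$$

One algorithm attains it at all contexts, with no knowledge of the changes. For Lipschitz rewards the principle therefore holds. For $\beta>1$ and $d\ge2$ it fails: either unchanged contexts pay for their neighbours' shifts, or frequently shifting contexts lose the benefit of smoothness.

## 1 Introduction

In a contextual bandit, a learner sees a context, such as a patient's record, picks an action, and observes the reward of that action only. Rewards may change over time, and a change often concerns just part of the population.

Suk and Kpotufe (2023) studied this problem for Lipschitz rewards. They introduced *experienced significant shifts*, which count only severe changes of best arm at observed contexts. With $\tilde L$ such shifts, they obtained dynamic regret $\tilde O((\tilde L+1)^{1/(2+d)}T^{(1+d)/(2+d)})$ without knowing $\tilde L$. Their motivation is a principle of locality: changes elsewhere in the context space should not affect the problem at a given context. Yet a shift experienced anywhere starts a new phase everywhere, and a bound on total regret does not say which contexts bear it.

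We examine the principle itself. Let $R_T(x)$ be the regret of the learner's decision rules at a fixed context $x$. Let $S(x)$ be the number of significant phases in the sequence of mean rewards at $x$. **Which bounds on $R_T(x)$ in terms of $S(x)$ can a single policy guarantee at all contexts?**

The difficulty is that a context cannot learn by itself. It needs its neighbours to explore, and a neighbour whose own best arm never changes is entitled to low regret.

Our first result is a lower bound that quantifies this conflict (Theorem 1). For Lipschitz rewards, accuracy $\epsilon$ at $x$ requires data from within distance $\epsilon$, where the gaps agree with those at $x$ up to $O(\epsilon)$. For smoother rewards, the useful data extend to distance $\epsilon^{1/\beta}\gg\epsilon$. Most of those contexts may have a clear and permanent best arm, so their exploration serves only $x$.

Our main result is a matching adaptive upper bound for every $\beta\ge1$ (Theorem 2). For Lipschitz rewards, each context receives the rate that would be optimal if all contexts had its number of phases. For $\beta>1$ and $d\ge 2$ this is impossible, and the optimal guarantees form a one-parameter family (Corollary 3). Locality also fails for total regret as soon as $\beta>1$ (Proposition 5).

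### 1.1 Other Related Work

**Nonparametric Contextual Bandits.** Stationary total-regret rates are due to Rigollet and Zeevi (2010) and Perchet and Rigollet (2013) for $\beta\le1$. Hu, Kallus and Mao (2022) treat higher smoothness using local polynomial regression, which we also use. The non-stationary results of Suk and Kpotufe (2023) cover $\beta\le 1$.

**Non-Stationary Bandits.** Randomly scheduled re-exploration, or *replays*, comes from Auer, Gajane and Ortner (2019) and Chen et al. (2019); see also Wei and Luo (2021). Significant shifts were introduced by Suk and Kpotufe (2022) and extended to Lipschitz arm spaces by Nguyen, Gaucher and Vernade (2025). Zhang (2026) obtains near-optimal switching regret for an unknown number of switches, by comparing subroutines on dyadic intervals with a fixed-share learner. Our replays make a similar comparison, with Exp3.S (Auer et al., 2002) under implicit exploration (Neu, 2015). All these works bound total regret. We know of no earlier per-context guarantee for non-stationary nonparametric bandits.

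**Who Pays for Exploration.** Raghavan et al. (2018) show that one group of users can impose an externality on another in linear contextual bandits. Baek and Farias (2021) study how to divide the cost of exploration among finitely many groups. Both consider stationary rewards. Lattimore (2015) characterizes a frontier of regret guarantees across arms; ours is a frontier across contexts.

## 2 Problem Formulation

### 2.1 Changing Rewards and Local Regret

There are $K\ge2$ arms and $T\ge2$ rounds, and $\mathcal X=[0,1]^d$ with $d\ge1$ carries the sup-norm. An *environment* is a sequence of independent pairs $(X_t,Y_t)\in\mathcal X\times[0,1]^K$ whose laws are fixed in advance, with $X_t\sim\mu$. The mean rewards and gaps are

$$
f_t^a(x)=\mathbb E[Y_t^a\mid X_t=x],\qquad \delta_t^a(x)=\max_b f_t^b(x)-f_t^a(x).
$$

For an interval of rounds $I$, write $\delta^a_I(x)=\sum_{t\in I}\delta_t^a(x)$. For a sequence of arms $u$, write $\delta_I^u(x)=\sum_{t\in I}\delta_t^{u_t}(x)$. The *pieces* of $u$ are its maximal intervals of constancy.

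A policy maps its random seed, its past observations and the current context to an arm. Let $\pi_t(x)$ be the arm it would play at round $t$ if $X_t$ were $x$.

**Definition 1 (Local Regret).** The local regret at $x$ is
$$R_T(x)=\mathbb E\sum_{t=1}^T\delta_t^{\pi_t(x)}(x).$$

Since $X_t$ is independent of the past, $\int_A R_T\,d\mu$ is the expected regret accrued on contexts in $A$. Taking $A=\mathcal X$ gives the usual dynamic regret.

### 2.2 Nonparametric Setting

Fix $\beta\ge1$ and $0<\underline\mu\le1\le\bar\mu$. All environments satisfy the following.

**Assumption 1 (Smoothness).** Each $f_t^a$ is 1-Lipschitz. For each $x$ there is a polynomial $P$ of degree less than $\beta$ with $|f_t^a(y)-P(y)|\le\|y-x\|^\beta$ for all $y\in\mathcal X$.

**Assumption 2 (Strong Density).** The law $\mu$ has a density with values in $[\underline\mu,\bar\mu]$.

For $\beta=1$ this is the setting of Suk and Kpotufe (2023). The learner knows $T,\beta,\underline\mu,\bar\mu$, but not $\mu$. Constants $c,C>0$ depend only on $(\beta,d,K,\underline\mu,\bar\mu)$ and may change between lines. We do not optimize logarithms or the dependence on $K$. Put

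$$
\ell=\lfloor\log_2T\rfloor+1,\qquad \gamma=\frac{\beta}{2\beta+d},\qquad \kappa=\frac{\beta}{3\beta+d-1}.
$$

### 2.3 Bins and Blocks

A *bin* of side $h=2^{-i}$ is a cube of the regular partition of $\mathcal X$ with that side. Its *parent* is the bin of side $2h$ containing it, and $\mathcal X$ is its own parent. A *block* of length $m=2^j$ is an interval $\{(i-1)m+1,\dots,im\}\subseteq[T]$.

## 3 Results Overview

### 3.1 A Lower Bound: The Cost of Protecting Unchanged Contexts

For $\rho\in(0,1]$ and $S\in[T]$, define

$$
\varphi_\rho(S)=\min\Big\{\Big(\frac ST\Big)^{\frac1{2+d}},\ \Big(\frac S{\rho T}\Big)^{\frac\beta{2\beta+d-1}}\Big\},\qquad \psi_\rho(S)=\max\{\rho,\varphi_\rho(S)\}.
$$

**Theorem 1 (Local Regret Lower Bound).** Let $x_0=0$, or let $x_0\in\mathcal X$ be arbitrary if $K\ge d+2$. Consider the environments whose mean rewards change at most $S-1$ times. Suppose that in each of them a policy has $R_T(y)\le\rho T$ at every context $y$ whose best arm never changes. Then in one of them

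$$
R_T(x_0)\ge cT\varphi_\rho(S)\quad\text{if }d\ge2,\qquad R_T(x_0)\ge c\,\ell^{-1/2}\,T\varphi_\rho(S)\quad\text{if }d=1 .
$$

The bound holds even if the policy is told $x_0$ and the possible change times. The obstacle is the cost of exploration to the neighbours of $x_0$.

### 3.2 A Local Parametrization: Significant Phases at a Context

Arm $a$ incurs *significant regret at $x$* on an interval $I$ if

$$
\delta_I^a(x)\ \ge\ |I|\,(\ell^3/|I|)^{\gamma}. \tag{$\star$}
$$

Up to logarithms, the right side is $|I|$ times the error of estimating a $\beta$-Hölder function from $|I|$ samples. An arm is *safe at $x$* on $I$ if $(\star)$ fails on every subinterval of $I$.

**Definition 2.** $S(x)$ is the least number of intervals in a partition of $[T]$ such that each interval has an arm that is safe at $x$. These intervals are the *significant phases at $x$*.

Thus $S(x)$ depends only on the mean rewards at $x$. It is at most one plus the number of changes of best arm at $x$.

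### 3.3 Main Results: Matching Adaptive Upper Bounds

**Theorem 2.** For every $\rho\in[T^{-\kappa},1]$, the algorithm ZoomOut of Section 4 satisfies, in every environment and at every $x\in\mathcal X$,

$$
R_T(x)\le C\ell^6\,T\,\psi_\rho(S(x)).
$$

Call a nondecreasing $\Psi:[T]\to(0,1]$ *attainable* if some policy has $R_T(x)\le T\Psi(S(x))$ in every environment and at every $x$.

**Corollary 3 (All Local Guarantees).** The following hold up to factors polylogarithmic in $T$.

1. $\Psi$ is attainable if and only if $\Psi\ge\psi_\rho$ for some $\rho\in[T^{-\kappa},1]$.
2. Over environments with $S(\cdot)\le S$ everywhere, the minimax value of $\sup_xR_T(x)$ is $T(S/T)^\kappa$.
3. The function $\Psi(S)=(S/T)^\kappa$ is attainable if and only if $\beta=1$ or $d=1$.

Part 2 is the yardstick for locality. Part 3 says exactly when every context can meet this yardstick with its own $S(x)$.

| Guarantee | Regret where $S(x)=1$ | Regret where $S(x)=S$ |
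|---|---|---|
| Best for the shifting contexts | $S^{1/4}T^{3/4}$ | $S^{1/4}T^{3/4}$ |
| Best for the unchanged contexts | $T^{3/4}$ | $\min\{S^{1/3}T^{3/4},\,S^{1/5}T^{4/5}\}$ |
| Best if rewards are only Lipschitz | $T^{4/5}$ | $S^{1/5}T^{4/5}$ |

*Table 1: Optimal guarantees for $d=3$, with $\beta=2$ in the first two rows. Once $S\ge T^{3/8}$, fully protecting the unchanged contexts leaves the shifting ones with the Lipschitz rate.*

We next record what follows for total regret.

**Corollary 4 (Lipschitz Dynamic Regret).** Let $\beta=1$ and $\rho=T^{-1/(2+d)}$. Then ZoomOut has dynamic regret at most

$$
C\ell^6\,T^{\frac{1+d}{2+d}}\int S(x)^{\frac1{2+d}}\,d\mu(x).
$$

Moreover, for $T\ge C$, with probability at least $1-1/T$ over the contexts, $\max_xS(x)\le(\ell+1)(\tilde L+1)$. Here $\tilde L$ is the number of experienced significant shifts of Suk and Kpotufe (2023).

For fixed $K$ and up to logarithms, this recovers their rate in $\tilde L$. It is smaller when the shifts are confined to a small region, the situation raised in their conclusion. The analogous bound for smoother rewards is false.

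**Proposition 5.** Let $\beta>1$. For every policy there is an environment in which its dynamic regret is at least $cT^{c}\cdot T^{1-\gamma}\int S(x)^\gamma\,d\mu(x)$.

## 4 Algorithm

Round $\rho$ up to a power of two, which increases $\psi_\rho$ by at most a factor of 2. Let $\mathcal R=\{1,\frac12,\dots,\rho\}$, so that $|\mathcal R|\le \ell$.

**Cells and Budgets.** ZoomOut maintains a partition of $\mathcal X$ into bins called *cells*, initially all of side $\rho$. Each cell has an *incumbent* arm, which is played by default and replaced when it is refuted. A cell that is refuted too often merges into its parent. The quota for side $r\in\mathcal R$ is set by

$$
k(r)=T\max\{r^{2+d},\ \rho\, r^{2+(d-1)/\beta}\}.
$$

We have $k(r)\ge S$ exactly when $r\ge\varphi_\rho(S)$. Since $T^{-\kappa}\le\rho\le r\le r^{1/\beta}$,

$$
1\le k(r)\le Tr^{2+d/\beta},\qquad k(2r)\ge4k(r),\qquad k(1)=T. \tag{1}
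$$

The *budget* $\rho_t(B)$ of a bin $B$ is the smallest side of a cell meeting $B$ at round $t$. It is nondecreasing in $t$, and $\rho_t(B')\le\rho_t(B)$ when $B'\supseteq B$. A bin of side $h$ is *eligible* at round $t$ if $k(\rho_t(B))\le Th^{2+d}$. Eligibility implies $\rho_t(B)\le h$.

**Replays.** For a bin $B$ of side $h\in\mathcal R$ and a block $J$ of length $m$, let

$$
\nu=\sqrt{\frac{\ell^3}{mh^d}},\qquad g=h+\nu,\qquad \zeta=h^\beta+\nu .
$$

The pair $(B,J)$ is a *replay* if $\nu\le1$. It will cost each context in $B$ about $g$ per round, and will estimate rewards to accuracy about $\zeta$. Each replay has an independent variable $U_{B,J}$, uniform on $(0,1]$, that decides whether it is launched.

Every round receives an independent *ticket*, uniform on

$$
\{2^{-i}:0\le i<\ell\}\times\{2^j:0\le j<\ell\}\times\{0,\dots,K\}.
$$

Each ticket has probability $q=1/(\ell^2(K+1))$. For a given replay and $t\in J$, let $\xi_t^a$ indicate that $X_t\in B$ and the ticket is $(h,m,a)$. With $C_1$ a large constant, the replay has three components.

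- *An anchor.* Start with $p_t$ uniform on $[K]$. At each $t\in J$, draw $A_t\sim p_t$ and set
$$
W_t=\xi_t^0(1-Y_t^{A_t}),\qquad \hat z_t^a=\frac{W_t\mathbf 1\{A_t=a\}}{p_t^a+g},\qquad p_{t+1}^a=\Big(1-\frac1T\Big)\frac{p_t^ae^{-g\hat z_t^a}}{\sum_bp_t^be^{-g\hat z_t^b}}+\frac1{KT}.
$$
- *A dropping rule.* Arm $a$ is dropped at the end of the first round $t\in J$ with
$$
G_t^a:=\frac1{qh^d}\sum_{s\in J,\,s\le t}\big(\xi_s^0Y_s^{A_s}-\xi_s^aY_s^a\big)\ge C_1gm .
$$
- *Local estimates.* At the end of $J$, for each undropped arm $a$, fit a polynomial of degree less than $\beta$ by least squares to $\{(X_t,Y_t^a):t\in J,\ \xi_t^a=1\}$. Let $\hat f^a$ be this polynomial clipped to $[0,1]$.

> **Algorithm 1: ZoomOut.** Every new cell starts with incumbent 1 and no refutations. For $t=1,\dots,T$:
>
> 1. Abort each running replay whose bin has changed budget since the launch.
> 2. Launch each replay $(B,J)$ with $\min J=t$ for which $B$ is eligible and $U_{B,J}\le\rho_t(B)/g$.
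> 3. Observe $X_t$ and the ticket. If a running replay has $\xi_t^0=1$, play its arm $A_t$. If one has $\xi_t^a=1$ for an undropped arm $a$, play $a$. Otherwise play the incumbent of the cell containing $X_t$. Update the running replays.
> 4. Finish each running replay $(B,J)$ with $\max J=t$. Consider each $Q\subseteq B$ that has been a cell with the same incumbent $b$ throughout $J$. Let $r$ be its side and $y_Q$ its centre. Declare $Q$ *refuted* if $b$ was dropped, or if some undropped arm $a$ has
> $$\hat f^a(y_Q)-\hat f^b(y_Q)\ge C_1(r+\zeta). \tag{2}$$
> 5. Each refuted cell records one refutation and moves its incumbent to the next arm in cyclic order. If a cell of side $r<1$ has reached $K\lceil k(r)\rceil$ refutations, its parent becomes a new cell and absorbs all cells inside it. Among nested new cells, keep the largest.

The context and ticket select at most one replay, so replays never compete for a round.

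## 5 Key Technical Highlights of Analysis

**• A Bin Explores at the Rate of Its Quietest Context.** A replay costs about $g$ per round and is launched with probability $\rho_t(B)/g$. Its expected cost is thus within the allowance of every context in $B$. Allowances rise only through merges, and a merge proves that every affected context has many phases (Lemma 8).

**• A Low Budget Certifies a Simple Comparator.** Suppose the target rate at $x$ is $\epsilon$. The bin of side $\epsilon$ around $x$ may contain a much smaller cell, and then it explores too rarely to catch every shift at $x$. However, the incumbent of that small cell has rarely changed. We show that it nevertheless has regret $\tilde O(\epsilon T)$ at $x$ (Lemma 10). So a low budget yields a good comparator with few switches.

**• The Certificate Controls Both Play and Exploration.** The cell of $x$ and the eligible replays may be unable to track all $S(x)$ phases, but they can track this simpler comparator. The comparator depends on the algorithm's own randomness. We therefore prove the tracking bounds on one event, simultaneously for all arm sequences (Lemmas 6 and 9).

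**• Smoothness Separates Cost from Accuracy.** A replay of accuracy $\epsilon$ can use $h\approx\epsilon^{1/\beta}$ and $m\approx\epsilon^{-2}h^{-d}$. Under budget $\rho$ it is launched with probability about $\rho/h$. Launching one per phase requires $Smh/\rho\lesssim T$, which gives the second branch of $\varphi_\rho$. The first branch uses $h=\epsilon$, where the whole bin can be shown to share the shifts.

## 6 Conclusion

For Lipschitz rewards, a context need pay only for its own significant shifts. For smoother rewards in dimension at least two, shifts impose a polynomial cost that must be divided between the shifting contexts and their neighbours, and the functions $\psi_\rho$ describe the optimal divisions.

Our characterization is worst-case over the location of the context. It is tight at every location when $K\ge d+2$, and four arms already break locality at every location (Remark 1). The exact guarantees at interior contexts with fewer than $d+2$ arms remain open, as does the optimal dependence on $K$.

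## References

- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- P. Auer, P. Gajane, R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 2019.
- J. Baek, V. Farias. Fair exploration via axiomatic bargaining. arXiv:2106.02553, 2021.
- Y. Chen, C.-W. Lee, H. Luo, C.-Y. Wei. A new algorithm for non-stationary contextual bandits: efficient, optimal, and parameter-free. *COLT*, 2019.
- D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.
- Y. Hu, N. Kallus, X. Mao. Smooth contextual bandits: bridging the parametric and non-differentiable regret regimes. *Operations Research*, 2022.
- T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.
- G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.
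- N. Nguyen, S. Gaucher, C. Vernade. Non-stationary Lipschitz bandits. arXiv:2505.18871, 2025.
- V. Perchet, P. Rigollet. The multi-armed bandit problem with covariates. *Ann. Statist.*, 2013.
- M. Raghavan, A. Slivkins, J. Wortman Vaughan, Z. S. Wu. The externalities of exploration and how data diversity helps exploitation. *COLT*, 2018.
- P. Rigollet, A. Zeevi. Nonparametric bandits with covariates. *COLT*, 2010.
- J. Suk, S. Kpotufe. Tracking most significant arm switches in bandits. *COLT*, 2022.
- J. Suk, S. Kpotufe. Tracking most significant shifts in nonparametric contextual bandits. *NeurIPS*, 2023.
- C.-Y. Wei, H. Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. *COLT*, 2021.
- M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.

## A Useful Lemmas

We use Freedman's (1975) inequality in the following form. A martingale started at zero, with increments bounded by $b$ and predictable variation at most $v$, stays within $C(\sqrt{vz}+bz)$ of zero with probability at least $1-2e^{-z}$.

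### A.1 Accuracy and Cost of Replays

For the analysis, run every replay *virtually* over its whole block, whether or not it is launched. The formulas of Section 4 define this run from the contexts, the full reward vectors, the tickets and the anchor's seed. They do not involve any $U_{B,J}$. A running replay agrees with its virtual run.

For $x\in B$ and $t\in J$, define

$$
\operatorname{cost}_t(x)=\sum_ap_t^a\delta_t^a(x)+\sum_{a\text{ not dropped before }t}\delta_t^a(x).
$$

**Lemma 6.** There is a constant $C_0$ such that, for $C_1$ large enough, the following hold for all replays on an event $\mathcal E_1$ of probability at least $1-1/T$.

1. For every undropped $a$ and $y\in B$, we have $|\hat f^a(y)-m^{-1}\sum_{t\in J}f_t^a(y)|\le C_0\zeta$.
2. If $a$ is dropped, then $\delta_J^a(y)\ge gm$ for every $y$ in the parent of $B$.
3. For every $x\in B$, every initial segment $J'$ of $J$, and every arm sequence $u$ with $n$ switches inside $J'$,
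$$
\sum_{t\in J'}\operatorname{cost}_t(x)\le C\Big(\delta_{J'}^u(x)+gm+\frac{n\ell^3}{gh^d}\Big).
$$

*Proof.* There are at most $4T^{d+1}$ replays. All concentration bounds below are taken with $z=C\ell$, which allows a union bound over replays, arms and intervals.

*Part 1.* Let $\phi(y)$ be the vector of monomials of degree less than $\beta$ in $(y-y_B)/h$, where $y_B$ is the centre of $B$. Put $F=m^{-1}\sum_{t\in J}f_t^a$ and

$$
\hat\Sigma=\frac1{qmh^d}\sum_{t\in J}\xi_t^a\phi(X_t)\phi(X_t)^\top,\qquad \hat v=\frac1{qmh^d}\sum_{t\in J}\xi_t^a\phi(X_t)Y_t^a .
$$

Their means are $\Sigma=h^{-d}\int_B\phi\phi^\top d\mu$ and $v=h^{-d}\int_B\phi F\,d\mu$. By Assumption 2, the least eigenvalue of $\Sigma$ is at least $c$. Each entry is a sum of independent terms whose sizes and total variance are at most $C/(qmh^d)\le C\nu^2/\ell$. Since $\nu\le1$, we get $\|\hat\Sigma-\Sigma\|+\|\hat v-v\|\le C\nu$.

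The average $F$ satisfies Assumption 1, so $|F-\vartheta^\top\phi|\le h^\beta$ on $B$ for some $\vartheta$. This polynomial is bounded by 2 on $B$, so $\|\vartheta\|\le C$. Hence $\|\hat v-\hat\Sigma\vartheta\|\le C\zeta$.

If $\nu$ is below a small constant, then $\|\hat\Sigma^{-1}\|\le C$, and the least-squares coefficients $\hat\Sigma^{-1}\hat v$ are within $C\zeta$ of $\vartheta$. Otherwise the claim follows from the clipping.

*Part 2.* Let $\bar f_t^a$ be the $\mu$-average of $f_t^a$ over $B$, and let

$$
D_t^a=\sum_{s\in J,\,s\le t}\big(\langle p_s,\bar f_s\rangle-\bar f_s^a\big).
$$

The process $G_t^a-\mu(B)h^{-d}D_t^a$ is a martingale with increments at most $2/(qh^d)$ and predictable variation at most $2\bar\mu m/(qh^d)$. Therefore

$$
|G_t^a-\mu(B)h^{-d}D_t^a|\le C\nu m\qquad(t\in J). \tag{3}
$$

If $a$ is dropped at $t$, then (3) gives $D_t^a\ge5gm$ for large $C_1$. For $y$ in the parent of $B$, the Lipschitz condition gives $D_t^a\le\delta_J^a(y)+4hm$. Part 2 follows.

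*Part 3.* We first bound the anchor's regret on any interval $I\subseteq J$, following Neu (2015). Let $w=q\mu(B)$ and $z_t^a=1-\bar f_t^a$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$ and $p_t^b\hat z_t^b\le1$,

$$
\log\frac{p_{t+1}^a}{p_t^a}\ge-\frac2T-g\hat z_t^a+g\langle p_t,\hat z_t\rangle-\frac{g^2}2\sum_b\hat z_t^b .
$$

Sum over $I$, and use $1/(KT)\le p_t^a\le 1$ and $W_t=\langle p_t,\hat z_t\rangle+g\sum_b\hat z_t^b$. This gives

$$
\sum_IW_t\le\sum_I\hat z_t^a+\frac{3g}2\sum_b\sum_I\hat z_t^b+\frac{C\ell}g. \tag{4}
$$

Write $\mathbb E_t$ for expectation given the past. From $y/(1+y)\le\log(1+y)$ we get $e^{g\hat z_t^b}\le1+gW_t\mathbf 1\{A_t=b\}/p_t^b$. Hence $\mathbb E_te^{g\hat z_t^b}\le e^{gwz_t^b}$. Since $W_t\in[0,1]$ has conditional mean $w\langle p_t,z_t\rangle\le w$, we also have $\mathbb E_te^{-gW_t}\le e^{-gw\langle p_t,z_t\rangle+g^2w/2}$. Markov's inequality for the resulting supermartingales yields

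$$
\sum_I\hat z_t^b\le w\sum_Iz_t^b+\frac{C\ell}g,\qquad w\sum_I\langle p_t,z_t\rangle\le\sum_IW_t+\frac{gw|I|}2+\frac{C\ell}g .
$$

Combine these with (4), using $g\le2$ and $w\ge ch^d/\ell^2$. Passing from bin averages to values at $x$ costs at most $2h|I|$. Thus, for all $I$ and $a$,

$$
\sum_{t\in I}\langle p_t,\delta_t(x)\rangle\le\delta_I^a(x)+C\Big(g|I|+\frac{\ell^3}{gh^d}\Big). \tag{5}
$$

Sum (5) over the $n+1$ pieces of $u$ in $J'$, and note that $\ell^3/(gh^d)=\nu^2m/g\le gm$. This bounds the anchor's share of the cost.

For an arm $a$, let $t$ be the last round of $J'$ before which $a$ has not been dropped. By (3), the dropping rule and $gm\ge1$, we have $D_t^a\le Cgm$. So the share of $a$ exceeds the anchor's share by at most $Cgm+2hm$. Summing over arms proves part 3. ∎

### A.2 Launching Enough Replays

Fix $x$ for the rest of Appendices A and B, and let $C_2>1$ be a constant chosen in Lemma 9. For a bin $B\ni x$ of side $h\in\mathcal R$ and a block $J$, put

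$$
\theta(J)=\nu|J|=\sqrt{\frac{\ell^3|J|}{h^d}}=\frac{\ell^3}{\nu h^d}.
$$

Say that $J$ *exposes* arm $b$ if

$$
\delta_J^b(x)\ge C_2\theta(J)\qquad\text{and}\qquad\min_a\delta_J^a(x)<\theta(J).
$$

This property is deterministic. It forces $\nu\le1$, so $(B,J)$ is a replay.

**Lemma 7.** The following holds on an event $\mathcal E_2$ of probability at least $1-1/T$. Take any such $B$, any arm $b$, any interval $I$, any power of two $m^*$, and any $r'\in\mathcal R$ with $r'\le h$. Let $\mathcal J$ be the set of blocks in $I$ of length at most $m^*$ that expose $b$. If $U_{B,J}>r'/g(B,J)$ for all $J\in\mathcal J$, then $\sum_{J\in\mathcal J}r'/g(B,J)\le C\ell$.

*Proof.* For a fixed choice, the hypothesis has probability at most $\exp(-\sum_{\mathcal J}r'/g)$. There are at most $K\ell^3T^2$ distinct choices. ∎

## B Proof of the ZoomOut Regret Bound (Theorem 2)

Let $r^*$ be the least $r\in\mathcal R$ with $k(r)\ge S(x)$. Then $r^*\le2\psi_\rho(S(x))$, so it suffices to show $R_T(x)\le C\ell^6r^*T$.

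Let $u^\sharp$ play a safe arm in each significant phase at $x$. It has at most $k(r^*)$ pieces. By $(\star)$, concavity and (1),

$$
\delta_{[T]}^{u^\sharp}(x)\le T\big(\ell^3S(x)/T\big)^\gamma\le\ell^{3/2}r^*T. \tag{6}
$$

Lemmas 8–10 are deterministic statements on $\mathcal E_1\cap\mathcal E_2$. We take $C_1\ge2C_0+4$.

### B.1 Relating Merges to Significant Phases

**Lemma 8.** The cell containing $x$ always has side at most $r^*$.

*Proof.* Suppose a replay $(B,J)$ refutes a cell $Q$ of side $r$ and incumbent $b$, and that $x$ lies in the parent of $Q$. If $b$ was dropped, Lemma 6(2) gives $\delta_J^b(x)\ge gm\ge\zeta m$. Otherwise (2) and Lemma 6(1) give

$$
\delta_J^b(x)/m\ge C_1(r+\zeta)-2C_0\zeta-4r\ge\zeta .
$$

We have $\zeta\ge(\ell^3/m)^\gamma$, because $h^\beta<(\ell^3/m)^\gamma$ implies $\nu>(\ell^3/m)^\gamma$. So $b$ incurs significant regret at $x$ on a block during which it was the incumbent.

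Incumbents cycle through all arms. Thus $K\lceil k(r)\rceil$ refutations give $\lceil k(r)\rceil$ disjoint intervals with no safe arm at $x$. Each of them straddles a boundary between phases, so $S(x)>k(r)$. Hence $r<r^*$, and the new cell has side $2r\le r^*$. ∎

### B.2 Bounding the Regret of an Incumbent

**Lemma 9.** Let $B^\circ\ni x$ be a bin of side $\epsilon$. Let $E$ be an interval throughout which $Q\subseteq B^\circ$ is a cell of side $r$ and $\rho_t(B^\circ)=r$. Let $b=(b_t)$ be the incumbents of $Q$. For every arm sequence $u$ with at most $3Kk(\epsilon)$ pieces on $E$,

$$
\delta_E^b(x)\le C\ell\,\delta_E^u(x)+C\ell^4\epsilon T .
$$

*Proof.* **Choice of bin.** We choose a bin $B\supseteq B^\circ$ of side $h$ and a number $r'\in\mathcal R$.

- If $k(r)=Tr^{2+d}$, take $B=B^\circ$ and $r'=r$. Here also $k(\epsilon)=T\epsilon^{2+d}$, because $\epsilon\ge r$ and $d>(d-1)/\beta$.
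- Otherwise, take $h$ to be the least power of two with $h\ge\epsilon^{1/\beta}$, and $r'=\rho$.

In both cases $r'\le\rho_t(B)\le r$ on $E$. By (1) and the definition of $k$,

$$
\epsilon\le h,\qquad h^\beta\le2^\beta\epsilon,\qquad k(\epsilon)\le T\epsilon^2h^d,\qquad k(r)\le Tr'\epsilon^2h^{d-1}. \tag{7}
$$

In particular $k(\rho_t(B))\le k(\epsilon)\le Th^{2+d}$, so $B$ is eligible throughout $E$.

Let $m^*$ be the least power of two that is at least $\ell^3/(\epsilon^2h^d)$. Blocks of length at most $m^*$ satisfy $\nu\ge\epsilon/2$ and $\theta(J)\le\theta^*:=2\ell^3/(\epsilon h^d)$. Blocks of length $m^*$ satisfy $\theta(J)\le\epsilon m^*$. By (7),

$$
k(r)\theta^*\le k(\epsilon)\theta^*\le2\ell^3\epsilon T. \tag{8}
$$

**Decomposition into blocks.** Split $E$ into *terms*, the maximal intervals on which both $b_t$ and $\rho_t(B)$ are constant. There are at most $2Kk(r)$ successive incumbents. The budget changes at most $\log_2(r/\rho)\le k(r)$ times. So there are at most $Ck(r)$ terms.

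Splitting further at the switches of $u$ gives at most $Ck(\epsilon)$ intervals. Partition each into its maximal blocks of length at most $m^*$, which we call *roots*. Each length below $m^*$ occurs at most twice per interval. Since $\theta(J)$ is proportional to $\sqrt{|J|}$, (8) gives

$$
\sum_{\text{roots }J}\theta(J)\le\epsilon T+Ck(\epsilon)\theta^*\le C\ell^3\epsilon T .
$$

Call a block inside a root *heavy* if $\delta_J^b(x)\ge C_2\theta(J)$. A block of length one is not heavy, since $\theta(J)\ge1$. Starting from the roots, halve heavy blocks until none remains. Each resulting block is not heavy, and is either a root or half of a heavy block. Therefore

$$
\delta_E^b(x)\le C\ell^3\epsilon T+2C_2\sum_{\text{heavy }J}\theta(J). \tag{9}
$$

Blocks of one length are disjoint. So the heavy blocks with $\delta_J^u(x)\ge\theta(J)$ contribute at most $\ell\,\delta_E^u(x)$ to the last sum. Every other heavy block exposes the incumbent, because $u$ is constant on it.

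**Exposing blocks.** Fix a term, and write $b$ for its incumbent. Let $J$ be a block in the term, of length at most $m^*$, that exposes $b$. Choose $a$ with $\delta_J^a(x)<\theta(J)$.

Suppose $U_{B,J}\le r'/g$. Then the replay $(B,J)$ is launched and is not aborted. Since $\theta(J)\le gm$, Lemma 6(2) shows that $a$ is not dropped. Either $b$ is dropped, or Lemma 6(1) and $\|x-y_Q\|\le\epsilon$ give

$$
\hat f^a(y_Q)-\hat f^b(y_Q)\ge(C_2-1)\nu-2\epsilon-2C_0\zeta .
$$

We have $r\le\epsilon\le2\nu$ and $\zeta\le(2^{\beta+1}+1)\nu$. So the right side is at least $C_1(r+\zeta)$ once $C_2$ is large enough. In either case $Q$ is refuted at the end of $J$, so $J$ ends at the last round of the term.

Thus all such blocks that end earlier have $U_{B,J}>r'/g$. Lemma 7 applies to the term with its last round removed. Since $g=h+\nu\le3\nu h/\epsilon$,

$$
\frac{r'}g\ge\frac{r'\epsilon h^{d-1}}{3\ell^3}\,\theta(J).
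$$

Hence these blocks have total $\theta$ at most $C\ell^4/(r'\epsilon h^{d-1})$. The blocks ending at the last round have distinct lengths, and add at most $C\theta^*$.

Summing over the $Ck(r)$ terms gives at most $C\ell^4\epsilon T$, by (7) and (8). Substituting into (9) completes the proof. ∎

### B.3 A Low Budget Yields a Simple Comparator

**Lemma 10.** For every bin $B\ni x$ of side $\epsilon\ge r^*$, there is an arm sequence $u^B$ such that:

1. $\delta_{[T]}^{u^B}(x)\le C\ell^5\epsilon T$;
2. for every $t$, the sequence has at most $3Kk(\rho_t(B))$ pieces on $[1,t]$.

*Proof.* By Lemma 8, $B$ is always a union of cells. The sets $E_r=\{t:\rho_t(B)=r\}$ are consecutive intervals.

For nonempty $E_r$, choose a cell $Q_r\subseteq B$ of side $r$ at the last round of $E_r$. It is a cell throughout $E_r$. Indeed, if it was created by a merge, then just before the merge $B$ contained a cell of side $r/2$, so $E_r$ had not begun.

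Let $u^B$ follow the incumbent of $Q_r$ on $E_r$. Apply Lemma 9 on each $E_r$, with $B^\circ=B$ and $u=u^\sharp$. Summing over the at most $\ell$ values of $r$ and using (6) gives part 1.

By (1), the number of pieces on $[1,t]$ is at most $\sum_{r\le\rho_t(B)}2Kk(r)\le3Kk(\rho_t(B))$. ∎

### B.4 Summing the Regret

Let $b_t$ be the incumbent of the cell containing $x$. For a replay $(B,J)$ with $x\in B$ and $s=\min J$, define

$$
\lambda_{B,J}=\frac{\rho_s(B)}g\,\mathbf 1\{B\text{ eligible at }s\},\qquad J'=\{t\in J:\rho_t(B)=\rho_s(B)\},\qquad c_{B,J}=\sum_{t\in J'}\operatorname{cost}_t(x).
$$

The replay is launched when $U_{B,J}\le\lambda_{B,J}$, and then it runs exactly on $J'$. Averaging over each round's ticket and anchor draws gives

$$
R_T(x)\le\mathbb E\,\delta_{[T]}^b(x)+q\sum_{(B,J):\,x\in B}\mathbb E\big[\mathbf 1\{U_{B,J}\le\lambda_{B,J}\}\,c_{B,J}\big]. \tag{10}
$$

By induction on $t$, the cells at round $t$ are determined by the virtual runs and by the variables $U$ of blocks that ended before $t$. Hence $(\lambda_{B,J},c_{B,J})$ is independent of $U_{B,J}$. The indicator in (10) may therefore be replaced by $\lambda_{B,J}$.

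After this replacement, the complement of $\mathcal E_1\cap\mathcal E_2$ contributes at most $C$. We bound both parts of (10) on $\mathcal E_1\cap\mathcal E_2$.

**Incumbents.** Let $B^*\ni x$ have side $r^*$. Let $E$ be the interval during which the cell $Q$ of $x$ has side $r$. On $E$ we have $\rho_t(B^*)\le r$, so $u^{B^*}$ has at most $3Kk(r)$ pieces there. Apply Lemma 9 with $B^\circ=Q$ and $u=u^{B^*}$, and sum over $r\le r^*$:

$$
\delta_{[T]}^b(x)\le C\ell\,\delta_{[T]}^{u^{B^*}}(x)+C\ell^4r^*T\le C\ell^6r^*T .
$$

**Replays.** Fix $h$ and $m$. Let $B\ni x$ have side $h$, and let $B'\ni x$ have side $h'=\max\{h,r^*\}$. By eligibility and Lemma 8, $\lambda_{B,J}\le\min\{h,r^*\}/g$.

The segments $J'$ with $\lambda_{B,J}>0$ are disjoint, and they lie in the initial interval of rounds on which $B$ is eligible. On that interval $k(\rho_t(B'))\le k(\rho_t(B))\le Th^{2+d}$. So $u^{B'}$ has at most $3KTh^{2+d}$ pieces there. Lemma 6(3) and Lemma 10 give

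$$
\sum_{J:\,|J|=m}\lambda_{B,J}\,c_{B,J}\le C\,\frac{\min\{h,r^*\}}g\Big(\ell^5h'T+gT+\frac{\ell^3h^2T}g\Big)\le C\ell^5r^*T .
$$

The last step uses $h\le g$ and $\min\{h,r^*\}\,h'=hr^*$.

There are at most $\ell^2\le1/q$ pairs $(h,m)$. Thus (10) is at most $C\ell^6r^*T$. ∎

## C Proofs of the Lower Bounds

### C.1 The Construction

Let $\mu$ be uniform and the rewards Bernoulli, and write $v=x-x_0$. The arms $a<K$ have fixed affine means.

- If $x_0=0$, give all of them mean $\frac12+\frac1{4d}\sum_iv_i$.
- Otherwise $K\ge d+2$. Give arm $i\le d$ mean $\frac12+\frac{v_i}{4d}$, and the remaining arms $a<K$ mean $\frac12-\frac1{4d}\sum_iv_i$.

In both cases, $\Delta(x)=\max_{a<K}f^a(x)-\frac12$ satisfies

$$
\frac{\|v\|}{4d^2}\le\Delta(x)\le\frac{\|v\|}4. \tag{11}
$$

For the second case, note that $v_1,\dots,v_d,-\sum_iv_i$ sum to zero. So their maximum is at least $\|v\|/d$.

Fix a smooth $\omega:\mathbb R^d\to[0,1]$ that equals 1 on $\{\|v\|\le\frac12\}$ and vanishes on $\{\|v\|\ge1\}$. For $\epsilon\le\frac14$, let $h=C_3\epsilon^{1/\beta}$. For a large enough constant $C_3\ge2$, Taylor's theorem shows that $\frac12\pm\epsilon\,\omega(v/h)$ satisfies Assumption 1.

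Split $[T]$ into intervals $I_1,\dots,I_S$, each of length at least $T/(2S)$. For $\sigma\in\{\pm1\}^S$, let

$$
f_t^K(x)=\tfrac12+\sigma_i\,\epsilon\,\omega(v/h)\qquad(t\in I_i).
$$

These means change at most $S-1$ times. By (11), if $\|v\|\ge8d^2\epsilon$, then the best arm at $x$ never changes and

$$
\delta_t^K(x)\ge\frac{\|v\|}{8d^2}\ge\epsilon\qquad\text{for all }t. \tag{12}
$$

Let $N(\sigma)$ be the expected number of rounds in which $\|X_t-x_0\|\le h$ and arm $K$ is played.

**Lemma 11.** Suppose $\epsilon^2N(\sigma)\le S/44$ for all $\sigma$. Then, whenever $\|x-x_0\|\le\epsilon$, the average of $R_T(x)$ over $\sigma$ is at least $3\epsilon T/32$.

*Proof.* We use Assouad's method. Let $P_\sigma$ be the law of the seed and the observations, and let $\sigma^i$ be $\sigma$ with its $i$-th sign flipped.

For $|z|\le\epsilon$, the KL divergence between Bernoulli laws with means $\frac12\pm z$ is at most $4z^2/(\frac14-z^2)\le22\epsilon^2$. By the chain rule,

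$$
\sum_i\operatorname{KL}(P_\sigma,P_{\sigma^i})\le22\epsilon^2N(\sigma)\le S/2 .
$$

Let $\tau_i$ be the average over $\sigma$ of the total variation distance between $P_\sigma$ and $P_{\sigma^i}$. Pinsker's and Jensen's inequalities give $\sum_i\tau_i\le S/2$.

For $t\in I_i$, regard the event $\{\pi_t(x)=K\}$ as a guess that $\sigma_i=1$. Its average error probability is at least $(1-\tau_i)/2$. Since $\omega(v/h)=1$ and $0\le\Delta(x)\le\epsilon/4$, each error costs at least $3\epsilon/4$ at $x$. The average regret is therefore at least

$$
\frac T{2S}\cdot\frac{3\epsilon}8\sum_i(1-\tau_i)\ge\frac{3\epsilon T}{32}.\qquad∎
$$

### C.2 Proof of Theorem 1

By the hypothesis and (12), $\sum_tP_\sigma(\pi_t(x)=K)\le8d^2\rho T/\|v\|$ whenever $\|v\|\ge8d^2\epsilon$. Integrating over contexts gives

$$
N(\sigma)\le CT\epsilon^d+C\rho T\int_{8d^2\epsilon\le\|v\|\le\min\{h,1\}}\frac{dv}{\|v\|}. \tag{13}
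$$

For $d\ge2$, the integral is at most $Ch^{d-1}$, so

$$
\epsilon^2N(\sigma)\le CT\big(\epsilon^{2+d}+\rho\,\epsilon^{2+(d-1)/\beta}\big).
$$

With $\epsilon=c_1\varphi_\rho(S)$ and $c_1\le\frac14$, this is at most $Cc_1^2S$.

For $d=1$, take $\epsilon=c_1\ell^{-1/2}\varphi_\rho(S)$. Since $\varphi_\rho(S)\ge T^{-1/2}$, the integral is at most $2\log(1/\epsilon)\le C\ell\log(1/c_1)$. Hence $\epsilon^2N(\sigma)\le Cc_1^2\log(1/c_1)\,S$.

In both cases, Lemma 11 applies at $x=x_0$ once $c_1$ is small enough. ∎

**Remark 1 (Four Arms Suffice at Any Location).** Let $d\ge2$ and $K\ge4$. Use the second affine construction in the first two coordinates only, so that $\Delta(x)\asymp\|(v_1,v_2)\|$. Then (13) becomes $N(\sigma)\le CTh^{d-2}(\epsilon^2+\rho h)$. Theorem 1 follows at every $x_0$, with the exponent $\frac1{2+d}$ in $\varphi_\rho$ replaced by $\frac\beta{4\beta+d-2}$. For $\beta>1$ this exponent is still smaller than $\kappa$, which is all that the impossibility in Corollary 3(3) uses.

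### C.3 Proof of Proposition 5

Use the construction with $x_0=0$ and $\epsilon=c_1(S/T)^{1/(2+d)}$. Let $M$ be the largest dynamic regret over $\sigma$. By (12), $N(\sigma)\le CT\epsilon^d+M/\epsilon$.

If $M\le T\epsilon^{1+d}$, then Lemma 11 applies for small $c_1$. Integrating its conclusion over $[0,\epsilon]^d$ gives $M\ge3T\epsilon^{1+d}/32$. So this last bound holds in every case.

Let $\chi=(2+d)\gamma$, which exceeds 1 because $\beta>1$. We have $S(x)\le S$ everywhere, and $S(x)=1$ when $\|x\|\ge8d^2\epsilon$. Hence, for every $\sigma$,

$$
T^{1-\gamma}\int S(x)^\gamma\,d\mu\le T^{1-\gamma}+CT\epsilon^{d+\chi}.
$$

Take $S=\lceil T^{d/(d+\chi)}\rceil$, so that $\epsilon\asymp T^{-\gamma/(d+\chi)}$ and the two terms have the same order. The ratio of $M$ to the left side is then at least $c\,\epsilon^{1-\chi}\ge cT^{\gamma(\chi-1)/(d+\chi)}$. ∎

## D Proofs of the Corollaries

### D.1 Proof of Corollary 3

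Here $\gtrsim$ hides polylogarithmic factors. We have $\kappa\ge\frac1{2+d}$, with equality exactly when $\beta=1$ or $d=1$. Also $(1-\kappa)\frac\beta{2\beta+d-1}=\kappa$. Consequently

$$
\varphi_\rho(S)=\rho\qquad\text{when }\rho=(S/T)^\kappa. \tag{14}
$$

*Part 1.* Sufficiency is Theorem 2. Conversely, let $\Psi$ be attainable and put $\rho=\max\{\Psi(1),T^{-\kappa}\}$. Theorem 1 and the monotonicity of $\Psi$ give $\Psi(S)\gtrsim\varphi_\rho(S)$ for all $S$. If $\rho=T^{-\kappa}$, the case $S=1$ and (14) give $\Psi(1)\gtrsim\rho$. Otherwise $\Psi(1)=\rho$. Thus $\Psi\gtrsim\psi_\rho$.

*Part 2.* Take $\rho=(S/T)^\kappa$. The upper bound follows from Theorem 2 and (14). For the lower bound, a policy either exceeds $\rho T$ somewhere on this class or satisfies the hypothesis of Theorem 1. In the second case, apply (14).

*Part 3.* If $\kappa=\frac1{2+d}$, then $\psi_{T^{-\kappa}}(S)\le(S/T)^\kappa$, and Theorem 2 applies. Otherwise, attainability would give, by Theorem 1 with $\rho$ a polylogarithmic multiple of $T^{-\kappa}$,

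$$
(S/T)^\kappa\gtrsim\min\Big\{(S/T)^{\frac1{2+d}},\ T^{-\kappa}S^{\frac\beta{2\beta+d-1}}\Big\}.
$$

At $S=\lceil\sqrt T\rceil$, both terms on the right exceed the left side by a positive power of $T$. ∎

### D.2 Proof of Corollary 4

The regret bound is the integral of Theorem 2.

For the second claim, we recall the definition of $\tilde L$. Arm $a$ is *unsafe* at $y$ on $I$ if some bin $B\ni y$, of side $r$ and with $n_B(I)$ visits during $I$, satisfies

$$
\sum_{t\in I}\delta_t^a(X_t)\mathbf 1\{X_t\in B\}\ge\sqrt{Kn_B(I)}+r\,n_B(I). \tag{15}
$$

A new experienced phase starts at the first round $t$ at which every arm is unsafe at $X_t$ on some interval between the start of the current phase and $t$. There are $\tilde L+1$ experienced phases.

Fix $x$ maximizing $S(x)$. Suppose $a$ satisfies $(\star)$ at $x$ on $I$, and let $\epsilon=(\ell^3/|I|)^{1/(2+d)}$, which is then at most 1. Take the bin $B\ni x$ with side in $(\epsilon/32,\epsilon/16]$, and let $n=|I|\mu(B)\ge c\ell^3/\epsilon^2$.

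Gaps are 2-Lipschitz, so the left side of (15) has mean at least $7\epsilon n/8$. By Chernoff bounds, except with probability $2e^{-c\ell^3}$, it is at least $\epsilon n/2$ and $n_B(I)\le2n$. The right side is then at most $\sqrt{2Kn}+\epsilon n/8$, which is at most $\epsilon n/2$ for $T\ge C$. So (15) holds.

Now let $I_0$ be an interval with no safe arm at $x$. Each arm supplies such a bin, and these bins are nested. Every arm is unsafe at every point of the smallest one. If $|I_0|$ further rounds remain, this bin is visited during them except with probability $e^{-c\ell^3}$. A union bound over arms and intervals shows that all these events hold with probability at least $1-1/T$.

On this event, no experienced phase contains both such an $I_0$ and the $|I_0|$ rounds after it. So if $j\ge2$ rounds of an experienced phase remain, the first $\lfloor j/2\rfloor$ of them have a safe arm at $x$. A single round always has one. Repeated halving splits each experienced phase into at most $\ell+1$ intervals with a safe arm at $x$. Hence $S(x)\le(\ell+1)(\tilde L+1)$. ∎
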